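# A Short Proof for Survivable Network Design with Degree Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lau, Naor, Salavatipour and Singh gave a $(2,2B_v+3)$-approximation algorithm for edge-connectivity Survivable Network Design in undirected graphs with nonnegative costs and integer degree bounds $B_v$. Their theorem also states that the average degree exceeds the average bound by at most 2. We give a short, self-contained proof of both statements, with the sharper bound $2B_v+2$ of Louis and Vishnoi. The inductive token argument of earlier proofs is replaced by one inequality, which we truncate and sum over a laminar family. The algorithm maintains a single vector. It needs no residual requirement function and no fractional degree bounds.

## 1. Introduction

Many network design problems ask for a cheap subgraph that is well connected and overloads no vertex. In Survivable Network Design with degree constraints, the input is an undirected graph $G=(V,E)$ with nonnegative edge costs, integer requirements $r_{uv}$ and integer degree bounds $B_v$. We want a cheapest subgraph that has $r_{uv}$ edge-disjoint paths between every pair $u,v$ and degree at most $B_v$ at every $v$.

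Deciding feasibility is already NP-hard, so one relaxes the degrees as well as the cost. On a feasible instance, an $(\alpha,g(B_v))$-approximation algorithm meets all connectivity requirements, pays at most $\alpha$ times the optimum, and gives each $v$ degree at most $g(B_v)$.

The first constant-factor guarantee in this generality is the main theorem of Lau, Naor, Salavatipour and Singh [5]. The purpose of this paper is to give it a simpler proof.

### 1.1. Previous Work

Without degree bounds, Jain [4] obtained a 2-approximation by iterative rounding. He described an extreme point by a laminar family of tight cuts, and found an edge of value at least $1/2$ by redistributing tokens over that family; see also [10, Chapter 23]. Nagarajan, Ravi and Singh [9] and Chekuri and Rukkanchanunt [1] later gave shorter counting arguments for Jain's theorem.

Lau et al. [5] obtained a $(2,2B_v+3)$-approximation by also deleting degree constraints during the iterations. Their counting argument adds cases for fractional degree bounds to the induction of [4, 10], to which it refers for the remaining cases. Louis and Vishnoi [8] improved the degree bound to $2B_v+2$. Their induction has three base cases, four inductive cases and three auxiliary claims, and it takes the uncrossing lemma as given. With the same cost guarantee, Lau and Singh [6] achieved degree $B_v+6r_{\max}+3$, where $r_{\max}=\max r_{uv}$. Lau and Zhou [7] simplified and unified these results, obtaining $\min\{B_v+3r_{\max},\,2B_v+2\}$.

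### 1.2. Our Results

We prove the following theorem, which contains Theorem 1.1 of [5]. Throughout, $n=|V|\ge 2$.

**Theorem 1.1.** *Undirected edge-connectivity Survivable Network Design with nonnegative costs and integer degree bounds has a polynomial time $(2,2B_v+2)$-approximation algorithm. The average degree of its output is at most $\frac1n\sum_v B_v+2$.*

As in [5], the cost is measured against the linear relaxation. Lower degree bounds and bounds on edge multiplicities may be added, and they are never violated. The proof also covers weakly supermodular requirements, with polynomial running time whenever their cut constraints can be separated in polynomial time.

The contribution is the proof, not the ratios. Apart from Menger's theorem and standard algorithms for minimum cuts and linear programming, it uses no outside result.

### 1.3. Techniques and Overview

The algorithm rounds up an edge of fractional part at least $1/2$, but only when both of its ends could afford to have all their edges rounded up. The policy of waiting until both ends no longer need their degree bounds comes from [6, 7]. The work lies in showing that such an edge exists.

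A laminar family divides $V$ into cells. We weight the fractional edges so that the cuts around each cell satisfy a strict polygon inequality, and parity strengthens "strict" to "by at least 2". The weights are twice the *corequirements* of [4, 10], in the form used in [8]. The final charging of edges to their ends is also from [8]. For the outer cut of a cell, when all values are below $1/2$, the inequality is the one underlying [1, 9].

Our main observation is that the inequality holds for *every* cut around the cell, and that it therefore survives truncation of the cut weights at 2. The truncated inequalities telescope to a bound in which no vertex contributes more than 4 (Lemma 2.4). The truncated weights play the role of the token surpluses in [4, 5, 8]. However, we need no induction and no cases according to the number of children, and degree constraints are treated exactly like cut constraints. The count also leaves room for one more linear constraint, which we use to control the average degree.

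## 2. Survivable Network Design with Degree Constraints

The graph may have parallel edges but has no loops. Write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(J)=\sum_{e\in J}x_e$. Two sets $A,B$ *cross* if the four corners $A\cap B$, $A\setminus B$, $B\setminus A$ and $V\setminus(A\cup B)$ are all nonempty. A family is *cross-free* if no two members cross, and *laminar* if any two members are disjoint or nested.

We call $f:2^V\to\mathbb Z$ *weakly supermodular* if $f(\emptyset)=f(V)=0$ and, for all crossing $A,B$,

$$f(A)+f(B)\le f(A')+f(B') \tag{2.1}$$

holds for at least one of $(A',B')=(A\cap B,A\cup B)$ and $(A',B')=(A\setminus B,B\setminus A)$. A vector $x\in\mathbb R^E_{\ge0}$ *covers* $f$ if $x(\delta(S))\ge f(S)$ for all $S\subseteq V$.

By Menger's theorem, an integer vector of edge multiplicities meets the connectivity requirements exactly when it covers $f(S)=\max\{r_{uv}:u\in S,\ v\notin S\}$, where an empty maximum is 0. We recall why this $f$ satisfies (2.1). Since $f$ is symmetric, complementing $A$ or $B$ just swaps the two alternatives. So we may assume that $A\cap B$ has the smallest $f$-value among the corners. Then $f(A)\le\max\{f(A\cap B),f(A\setminus B)\}=f(A\setminus B)$, and likewise $f(B)\le f(B\setminus A)$.

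An integer lower bound on the degree of $v$ is imposed by raising $f(\{v\})$. This preserves (2.1), because a singleton crosses no set. With integer multiplicity bounds $U_e$, the relaxation is

$$\text{(LP)}\qquad \min\{\,c\cdot x:\ x\text{ covers }f,\quad x(\delta(v))\le B_v\ \ \forall v,\quad x_e\le U_e\ \ \forall e\,\},$$

where $B_v$ and $U_e$ may be infinite. Theorem 1.1 and its extensions follow by applying the next theorem to an optimal solution of (LP).

**Theorem 2.1.** *Let $f$ be weakly supermodular, let $c\ge0$, and let $x^*$ cover $f$. Then $f$ is covered by an integer vector $\hat x\le\lceil x^*\rceil$ such that*

- *(a) $c\cdot\hat x\le 2\,c\cdot x^*$;*
- *(b) $\hat x(\delta(v))\le 2\lceil x^*(\delta(v))\rceil+2$ for every $v$;*
- *(c) $\sum_v\hat x(\delta(v))\le\sum_v x^*(\delta(v))+2n$.*

*For rational $c$ and $x^*$, such a vector can be found in polynomial time, given a separation oracle for the cut constraints.*

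For $y$ covering $f$, let $P(y)$ be the polytope of all $z$ that cover $f$ and satisfy

$$\lfloor y_e\rfloor\le z_e\le\lceil y_e\rceil\ \ \forall e,\qquad z(\delta(v))\le\lceil y(\delta(v))\rceil\ \ \forall v,\qquad 2z(E)\le\lceil 2y(E)\rceil .$$

Clearly $y\in P(y)$. The last constraint bounds the total degree.

Given $x$, call an edge *light* if the fractional part of $x_e$ lies in $(0,\frac12)$, and *heavy* if it lies in $[\frac12,1)$. Call a vertex *crowded* if it meets at least four light edges.

> 1. Set $x\leftarrow x^*$.
> 2. Replace $x$ by a minimum cost extreme point of $P(x)$.
> 3. If $x$ is integral, return it.
> 4. Choose a heavy edge $e$ with no crowded end, set $x_e\leftarrow\lceil x_e\rceil$, and go to Step 2.
>
> **Fig. 2.1.** *The rounding algorithm.*

The following lemma shows that Step 4 can always be carried out.

**Lemma 2.2.** *Let $y$ cover a weakly supermodular $f$, and let $x$ be a non-integral extreme point of $P(y)$. Then $x$ has at most $2n-2$ fractional edges, and some heavy edge has no crowded end.*

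We first deduce the theorem from the lemma.

*Proof of Theorem 2.1.* Every step keeps $f$ covered, leaves integer coordinates unchanged, and increases no $\lceil x_e\rceil$. In addition, Step 2 increases none of $c\cdot x$, $\lceil x(\delta(v))\rceil$ and $\lceil 2x(E)\rceil$. Let $R$ be the set of edges chosen in Step 4. Each is chosen once and is fractional at the first extreme point, so $|R|\le 2n-2$. Let $\hat x$ be the output.

(a) Step 4 raises each $e\in R$ by at most $\frac12$, to a value of at least 1. Hence
$$c\cdot\hat x\le c\cdot x^*+\tfrac12c(R)\le c\cdot x^*+\tfrac12\,c\cdot\hat x .$$

(b) Put $b=\lceil x^*(\delta(v))\rceil$. Until Step 4 chooses an edge at $v$, we have $x(\delta(v))\le b$. If this never happens, we are done. Otherwise, consider $x$ just before the first such rounding, when $v$ meets at most three light edges. Light edges satisfy $\lceil x_e\rceil<2x_e+1$, and all others satisfy $\lceil x_e\rceil\le 2x_e$. Thus
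$$\hat x(\delta(v))\le\sum_{e\in\delta(v)}\lceil x_e\rceil<2b+3,$$
and (b) follows by integrality.

(c) Each execution of Step 4 raises $\lceil 2x(E)\rceil$ by at most 1. So $2\hat x(E)\le\lceil 2x^*(E)\rceil+|R|\le 2x^*(E)+2n$.

The algorithm solves at most $2n-1$ linear programs, each with integer constraints of polynomial encoding length. For such a program, a separation oracle suffices to find an optimal extreme point in polynomial time [3, Theorem 6.4.9 and Section 6.5]. For pairwise requirements, the cut constraints are separated by one minimum cut computation per pair. The same method solves (LP). ∎

Two lemmas are needed for Lemma 2.2. Given $x$, let $F$ be its set of fractional edges, and let $\chi(S)\in\{0,1\}^F$ be the incidence vector of $\delta(S)\cap F$. Call $S$ *tight* if $x(\delta(S))=f(S)$.

The first lemma is the usual uncrossing statement [4]. We prove it by uncrossing weights, in the manner of Edmonds and Giles [2].

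**Lemma 2.3.** *If $x$ covers a weakly supermodular $f$, then there is a cross-free family of tight sets whose vectors span $\chi(S)$ for every tight $S$.*

*Proof.* Suppose tight sets $A,B$ cross, and take $A',B'$ as in (2.1). Every edge lies in at least as many of $\delta(A),\delta(B)$ as of $\delta(A'),\delta(B')$. Therefore
$$f(A)+f(B)=x(\delta(A))+x(\delta(B))\ge x(\delta(A'))+x(\delta(B'))\ge f(A')+f(B').$$
By (2.1), equality holds throughout. So $A'$ and $B'$ are tight, and since $x>0$ on $F$, we have $\chi(A)+\chi(B)=\chi(A')+\chi(B')$.

Let $Q$ be the convex hull of the vectors of the tight sets, and put $\varphi(S)=|S|\,|V\setminus S|$. Write any point of $Q$ as a convex combination $\sum\lambda_S\chi(S)$ over tight sets, with $\sum\lambda_S\varphi(S)$ as small as possible. The support of $\lambda$ is cross-free. Otherwise we could move a weight $\varepsilon>0$ from each of two crossing sets $A,B$ to each of $A',B'$. This preserves the point and lowers the objective by $2\varepsilon|A\setminus B||B\setminus A|$ or by $2\varepsilon|A\cap B||V\setminus(A\cup B)|$, both of which are positive.

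Thus $Q$ is covered by the finitely many subspaces spanned by cross-free families of tight sets. A subspace not containing $Q$ meets it in a polytope of lower dimension, and finitely many of those cannot cover $Q$. So one of the subspaces contains $Q$. ∎

The second lemma is the counting argument. Set $\mu_e=1$ for light edges, $\mu_e=2$ for heavy edges, and $\mu_e=0$ for all other edges.

**Lemma 2.4.** *Let $\mathcal L$ be a nonempty laminar family such that the vectors $\chi(S)$, $S\in\mathcal L$, are linearly independent and the numbers $x(\delta(S))$, $S\in\mathcal L$, are integers. Then*
$$2|\mathcal L|+4\le\sum_{v\in V}\min\{\mu(\delta(v)),4\}.$$

*Proof.* Let $w_e=\mu_e-2(x_e-\lfloor x_e\rfloor)$. Then $0<w_e<\mu_e$ on $F$, and $w_e=0$ elsewhere. For $S\in\mathcal L$, the number $w(\delta(S))$ is an integer of the same parity as $\mu(\delta(S))$. It is positive because $\chi(S)\ne0$. Note also that $\emptyset,V\notin\mathcal L$.

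Fix $S\in\mathcal L\cup\{V\}$. Its *children* are the maximal members of $\mathcal L$ properly contained in $S$. Its *cell* $X$ consists of the vertices of $S$ that lie in no child. Let $Y_1,\dots,Y_k$ be the children, together with $V\setminus S$ if $S\neq V$. These sets partition $V\setminus X$, and their cuts are those of $k\ge1$ distinct members of $\mathcal L$. Put
$$a_j=w(\delta(Y_j)),\qquad D_S=\sum_{v\in X}\mu(\delta(v)).$$

*The polygon inequality.* For every $i$,
$$a_i+2\le D_S+\sum_{j\ne i}a_j. \tag{2.2}$$

To see this, consider the contribution of each edge of $F$ to $\Delta=D_S+\sum_{j\ne i}a_j-a_i$. An edge inside some $Y_j$, or between $Y_i$ and another $Y_j$, contributes zero. Every other edge contributes a positive amount; for an edge between $Y_i$ and $X$, this amount is $\mu_e-w_e$. If all edges contributed zero, we would have $\chi(Y_i)=\sum_{j\ne i}\chi(Y_j)$, contrary to independence. So $\Delta>0$.

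Modulo 2, the integer $\Delta$ equals $D_S+\sum_j\mu(\delta(Y_j))$, which counts each $\mu_e$ twice or not at all. Hence $\Delta$ is even, and (2.2) follows.

*Truncation.* Write $t(Y)=\min\{w(\delta(Y)),2\}$. For every $i$,
$$t(Y_i)+2\le\min\{D_S,4\}+\sum_{j\ne i}t(Y_j). \tag{2.3}$$

The left side is at most 4, so we may assume $D_S<4$. If $a_j\le2$ for all $j\ne i$, then (2.3) follows directly from (2.2). If $a_h>2$ for some $h\ne i$, adding (2.2) for $i$ and for $h$ gives
$$D_S+\sum_{j\ne i,h}a_j\ge2.$$
This remains true when each $a_j$ is truncated at 2. Adding $t(Y_h)=2$ shows that the right side of (2.3) is at least 4.

*Summation.* For $S\in\mathcal L$, apply (2.3) with $Y_i=V\setminus S$. For $S=V$, apply it with any $i$ and add $t(Y_i)\ge1$ to both sides. We obtain
$$t(S)+2\le\min\{D_S,4\}+\sum_{C\text{ child of }S}t(C)\qquad(S\in\mathcal L),$$
$$4\le\min\{D_V,4\}+\sum_{C\text{ child of }V}t(C).$$
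Add all these inequalities. Each member of $\mathcal L$ is a child of exactly one set, so the $t$-terms cancel, leaving
$$2|\mathcal L|+4\le\sum_{S\in\mathcal L\cup\{V\}}\min\{D_S,4\}.$$
The lemma follows, since each vertex lies in exactly one cell and $\min\{\cdot,4\}$ is subadditive on nonnegative numbers. ∎

*Proof of Lemma 2.2.* Take the family from Lemma 2.3, and add every singleton whose degree constraint in $P(y)$ holds with equality at $x$. The family is still cross-free, and $x(\delta(S))$ is an integer for each member $S$. Fix a vertex $s$, and replace each member containing $s$ by its complement. This changes no cut and makes the family laminar. Let $\mathcal L$ be a subfamily whose vectors form a basis for the span of the whole family. Then
$$|F|\le|\mathcal L|+1. \tag{2.4}$$
Otherwise some nonzero $d\in\mathbb R^F$ would be orthogonal to all $\chi(S)$, $S\in\mathcal L$, and to the all-ones vector. Extending $d$ by zeros, we would have $x\pm\varepsilon d\in P(y)$ for small $\varepsilon>0$, although $x$ is extreme.

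A laminar family of nonempty subsets of $V\setminus\{s\}$ has at most $2n-3$ members. So $|F|\le2n-2$.

If $\mathcal L=\emptyset$, then $F$ is a single edge. The total degree constraint must hold with equality, since otherwise this edge could be perturbed in both directions. Thus $2x(E)$ is an integer and the edge has fractional part $\frac12$. It is heavy, and no vertex is crowded.

Now let $\mathcal L\neq\emptyset$, and suppose that every heavy edge has a crowded end. Let $\ell_v$ and $h_v$ count the light and heavy edges at $v$. The quantity $\min\{\mu(\delta(v)),4\}$ is always at most $\ell_v+2h_v$, and it is at most $\ell_v$ when $v$ is crowded. Lemma 2.4 gives
$$2|\mathcal L|+4\le\sum_{v}\ell_v+2\sum_{v\text{ not crowded}}h_v\le2|F|,$$
because a light edge has two ends and a heavy edge has at most one end that is not crowded. This contradicts (2.4). ∎

Theorems 2.1 and 1.1 are now proved.

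## 3. Concluding Remarks

Lemma 2.4 uses only laminarity, independence and integrality of the cut values. It does not matter whether a cut comes from a lower or an upper bound, which is why the degree constraints need no separate treatment. The lemma holds with equality for $K_4$ with all values $1/3$ and $\mathcal L$ the four singletons.

We have not addressed the additive guarantees of [6, 7], or the question in [8] of whether $2B_v+2$ can be lowered to $2B_v+1$.

## References

[1] C. Chekuri and T. Rukkanchanunt, *A note on the survivable network design problem*, arXiv:1608.02515, 2016.

[2] J. Edmonds and R. Giles, *A min-max relation for submodular functions on graphs*, Ann. Discrete Math., 1 (1977), pp. 185–204.

[3] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[4] K. Jain, *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica, 21 (2001), pp. 39–60.

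[5] L. C. Lau, J. Naor, M. R. Salavatipour and M. Singh, *Survivable network design with degree or order constraints*, SIAM J. Comput., 39 (2009), pp. 1062–1087. Preliminary version in STOC 2007.

[6] L. C. Lau and M. Singh, *Additive approximation for bounded degree survivable network design*, in Proc. 40th ACM STOC, 2008, pp. 759–768.

[7] L. C. Lau and H. Zhou, *A unified algorithm for degree bounded survivable network design*, Math. Program. Ser. B, 2015, doi:10.1007/s10107-015-0858-5.

[8] A. Louis and N. K. Vishnoi, *Improved algorithm for degree bounded survivable network design problem*, arXiv:0911.4544, 2009.

[9] V. Nagarajan, R. Ravi and M. Singh, *Simpler analysis of LP extreme points for traveling salesman and survivable network design problems*, Oper. Res. Lett., 38 (2010), pp. 156–160.

[10] V. V. Vazirani, *Approximation Algorithms*, Springer, 2001.
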